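# Consistency of the Moving Window Rule for Functional Random Fields with a Non-Mixing Latent Component

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la règle de la fenêtre mobile lorsque les données proviennent d'un champ latent et d'un bruit indépendant, seul le bruit étant supposé α-mélangeant. Dans un espace métrique séparable, l'ergodicité du champ latent donne la consistance et la consistance forte, sous une condition de Besicovitch stable et des conditions de petites boules. Nous traitons ensuite des signaux d'énergie finie dans un bruit gaussien. Dans le cas hilbertien, pour des signaux dans un compact de l'espace de Cameron–Martin, nous admettons un fond à longue mémoire à scores indépendants, symétriques et sous-gaussiens. Il suffit alors que la dépendance entre deux sites tende vers zéro et que l'effectif de la fenêtre tende vers l'infini.

**Mots-clés.** Fenêtre mobile; champ latent; ergodicité; longue mémoire; consistance.

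**Abstract.** We study the moving window classifier, with radius tending to zero, on a functional random field generated by a latent field and an independent noise. Only the noise is assumed α-mixing, at no particular rate. In a separable metric space, ergodicity of the latent field gives consistency and strong consistency, under a stable Besicovitch condition and small-ball conditions on the radius. This contains Younso's theorems for mixing fields. The stable Besicovitch condition is automatic for finite-energy signals in Gaussian noise. In a Hilbert space we may also add a long-memory background with independent, symmetric, sub-Gaussian score fields. If the signals stay in a compact subset of the Cameron–Martin space and the dependence between two sites vanishes with their distance, however slowly, the rule is consistent as soon as the number of curves in the window tends to infinity. In this last model the window counts may violate the law of large numbers, and ergodicity alone is not enough.

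**Keywords.** Moving window rule; latent field; ergodicity; long memory; consistency.

## 1 Introduction

Curves recorded on a spatial grid often depend on one another over long distances. The classes in a medical image form large regions, and environmental records share slowly varying backgrounds. Such fields need not be strongly mixing.

Abraham et al. (2006) proved consistency of the moving window rule for independent curves under a Besicovitch condition. Younso (2017) treated mixing sequences. Younso's note [19], which is our starting point, treats mixing random fields; see also Younso (2018). Work on spatial functional regression, such as Krebs (2017) and Bouka (2026), uses quantitative dependence conditions and a regular regression function. Laïb and Louani (2010) allow ergodic curves, but assume smoothness and a factorization of conditional small-ball probabilities. Some structure is unavoidable, since no rule is consistent for all ergodic processes (Nobel, 1999).

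We move the mixing hypothesis from the observations to a noise field, and prove three things.

- In a separable metric space, the data may depend on an arbitrary ergodic latent field, under a stable Besicovitch condition (Theorems 1 and 2). A constant latent field recovers both theorems of [19]. If the latent field has finitely many states, as the label field does, the usual Besicovitch condition suffices.
- For finite-energy signals in Gaussian noise, consistency holds for every ergodic signal field under one condition on the radius, and that condition is necessary (Theorem 3).
- In a Hilbert space, under symmetry and tail assumptions, one may add a background whose correlations tend to zero arbitrarily slowly (Theorem 4). The usual proof compares window counts with their expectations, and this comparison can be false here (Proposition 1). We control the ratio of the counts directly.

Weak convergence of empirical measures was used as a substitute for mixing by Massiani et al. (2024), for reproducing kernel methods. For independent Gaussian curves, Baíllo et al. (2011) verified the Besicovitch condition in models with a continuous regression function. For Gaussian measures the condition can fail in general (Preiss et al., 2021).

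## 2 Moving window rule for fields with a latent component

Let $(\mathcal E,d)$ be a separable metric space, with closed balls $B_{x,b}$. We observe
$$(X_{\mathbf i},Y_{\mathbf i})=\Phi(\xi_{\mathbf i},W_{\mathbf i})\in\mathcal E\times\{0,1\},\qquad \mathbf i\in\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}.\tag{1}$$
Here $\Phi$ is measurable, and $\xi$ and $W$ are independent, strictly stationary fields on $\mathbb Z^N$. The latent field $\xi$ takes values in a Polish space $\mathcal S$ and has marginal law $\tau_*$. The noise $W$ takes values in any measurable space.

Put $\hat{\mathbf n}=n_1\cdots n_N$. Limits are taken as $\min_k n_k\to\infty$, and **the smoothing factor $b=b(\mathbf n)>0$ always tends to zero**. The results and proofs are unchanged if $\mathcal I_{\mathbf n}$ is restricted to cubes.

The window counts and the rule are
$$S_y(x)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbb 1\{X_{\mathbf i}\in B_{x,b},\,Y_{\mathbf i}=y\},\qquad S=S_0+S_1,\qquad g_{\mathbf n}=\mathbb 1\{S_1>S_0\}.$$
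The test pair $(X,Y)$ has the law of $(X_{\mathbf 0},Y_{\mathbf 0})$ and is independent of $(\xi,W)$. Write $\mu$ for the law of $X$, $\eta_y(x)=\mathbb P(Y=y\mid X=x)$ and $\eta=\eta_1$. Let $L^*$ be the error probability of the Bayes rule $g^*=\mathbb 1\{\eta>1/2\}$, and $L_{\mathbf n}$ that of $g_{\mathbf n}$ given the training data. Then (Devroye et al., 1996, Chapter 2)
$$L_{\mathbf n}-L^*=\int|2\eta-1|\,\mathbb 1\{g_{\mathbf n}\ne g^*\}\,d\mu.\tag{2}$$
Consistency means $\mathbb EL_{\mathbf n}\to L^*$. Strong consistency means $L_{\mathbf n}\to L^*$ almost surely.

For a probability $\tau$ on $\mathcal S$, let $Q_\tau$ be the law of $\Phi(s,W_{\mathbf 0})$ when $s\sim\tau$ is independent of $W$. If $\tau_{\mathbf n}$ is the empirical measure of $\xi$ on $\mathcal I_{\mathbf n}$, then
$$\bar S_y(x):=\mathbb E[S_y(x)\mid\xi]=\hat{\mathbf n}\,Q_{\tau_{\mathbf n}}(B_{x,b}\times\{y\}).$$
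We put $\bar S=\bar S_0+\bar S_1$.

## 3 Hypotheses and results

Let $\alpha(t)$ be the supremum of $|\mathbb P(A\cap C)-\mathbb P(A)\mathbb P(C)|$ over events $A$ and $C$ determined by $W$ on two sets of sites at distance at least $t$. Throughout, **$W$ is α-mixing**, meaning that $\alpha(t)\to0$. The note [19] imposes this on the observed field, with $\alpha(t)\le Ct^{-\theta}$ and $\theta>2N$.

**Assumption 1** (stable Besicovitch condition). Whenever $\tau_l\to\tau_*$ weakly and $b_l\to0$,
$$\frac{Q_{\tau_l}(B_{x,b_l}\times\{y\})}{\mu(B_{x,b_l})}\longrightarrow\eta_y(x)\quad\text{in }\mu\text{-probability},\qquad y=0,1.$$

The choice $\tau_l=\tau_*$ gives the Besicovitch condition of [19]. When $\mathcal S$ is finite, with null states discarded, the two conditions are equivalent. Indeed $\tau_l(s)/\tau_*(s)\to1$ for each $s$, so $(1-o(1))Q_{\tau_*}\le Q_{\tau_l}\le(1+o(1))Q_{\tau_*}$.

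The condition on the smoothing factor is
$$\hat{\mathbf n}^{1-\delta}\mu(B_{X,b})\longrightarrow\infty\quad\text{in probability}.\tag{3}$$

**Theorem 1 (Consistency).** *If $\xi$ is ergodic, Assumption 1 holds, and (3) holds with $\delta=0$, then $\mathbb EL_{\mathbf n}\to L^*$.*

**Theorem 2 (Strong consistency).** *If $\xi$ is ergodic, Assumption 1 holds, and (3) holds for some $\delta>0$, then $L_{\mathbf n}\to L^*$ almost surely.*

To recover the results of [19], take $\xi$ constant and let $W$ be the observed field. There $\mu$ is carried by increasing totally bounded sets $\mathcal E_k$, so the space may be taken separable. Cover $\mathcal E_k$ by $\mathcal N_k(b/2)$ balls of radius $b/2$. Each such ball lies in $B_{x,b}$ for each of its points $x$, so
$$\mu\{x:\mu(B_{x,b})\le t\}\le\mu(\mathcal E_k^c)+t\,\mathcal N_k(b/2).$$
Hence the covering condition of Theorem 1 of [19] gives (3) with $\delta=0$. The conditions of Theorem 2 of [19] give (3) with $\delta=1/2$, and its β-mixing implies α-mixing. The mixing rates and the bound on two-site ball probabilities are not needed. That simplification comes from Bradley (1993); our concern is the latent field. For example, the labels may be any ergodic binary field, with $X_{\mathbf i}=\Psi(Y_{\mathbf i},W_{\mathbf i})$.

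We next turn to models that need no Besicovitch hypothesis. Let $\mathcal E$ be a separable Banach space and $\gamma$ a centred Gaussian measure with full support. Its Cameron–Martin space $(H,|\cdot|)$ is the space of finite-energy signals. Put
$$v(x)=\gamma(B_{x,b})>0.$$
From now on the noise is a stationary α-mixing field $Z$ with marginal law $\gamma$.

**Theorem 3 (Ergodic signals).** *Let $X_{\mathbf i}=M_{\mathbf i}+Z_{\mathbf i}$, where $(M,Y)$ is any stationary ergodic field in $H\times\{0,1\}$, independent of $Z$. Then Assumption 1 holds with $\xi=(M,Y)$, and (3) is equivalent to*
$$\hat{\mathbf n}^{1-\delta}v(Z_{\mathbf 0})\longrightarrow\infty\quad\text{in probability}.\tag{4}$$
*Thus the rule is consistent if (4) holds with $\delta=0$, and strongly consistent if it holds for some $\delta>0$. If (4) fails for $\delta=0$, the rule is inconsistent for some field of this form.*

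For Wiener measure on the continuous functions on $[0,1]$ vanishing at $0$, with the uniform norm, $-b^2\log v(Z_{\mathbf 0})$ tends almost surely to a constant $\mathcal K\in(0,\infty)$ (Dereich and Lifshits, 2005, Theorem 6.1). So $\liminf b^2\log\hat{\mathbf n}>\mathcal K$ gives strong consistency for all these ergodic fields at once, and $\mathcal K$ cannot be lowered.

The last theorem allows long memory in a component of infinite energy. Let $\mathcal E$ be an infinite-dimensional Hilbert space, and let $\lambda_k>0$ be the covariance eigenvalues of $\gamma$. Write $x=\sum_kx_ke_k$ in the eigenvectors, scaled so that
$$\|x\|^2=\sum_k\lambda_kx_k^2,\qquad |x|^2=\sum_kx_k^2.$$
Under $\gamma$ the coordinates are independent standard normal variables. Consider
$$X_{\mathbf i}=M_{\mathbf i}+U_{\mathbf i}+Z_{\mathbf i},\tag{5}$$
where $(M,Y)$, the background $U$ and the noise $Z$ are independent stationary fields, and $M_{\mathbf i}\in H$.

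**Assumption 2.** The real fields $U_{\cdot,k}$, $k\ge1$, are independent, and each has the same law as its negative. Moreover $\sup_k\mathbb E\exp(\kappa U_{\mathbf 0,k}^2)<\infty$ for some $\kappa>0$.

**Assumption 3.** $\epsilon_K:=\operatorname{ess\,sup}\big(\sum_{k>K}M_{\mathbf 0,k}^2\big)^{1/2}\to0$ as $K\to\infty$.

**Assumption 4.** If $\zeta$ is $(M,Y)$ or one of the fields $U_{\cdot,k}$, then for all Borel sets $A,A'$,
$$\mathbb P(\zeta_{\mathbf 0}\in A,\ \zeta_{\mathbf j}\in A')\to\mathbb P(\zeta_{\mathbf 0}\in A)\,\mathbb P(\zeta_{\mathbf 0}\in A')\quad\text{as }\|\mathbf j\|\to\infty.$$

Assumption 3 holds if the signals lie in a compact subset of $H$. Assumption 4 asks for no rate and no uniformity in $A$, $A'$ or $k$. For a real Gaussian field it says that the covariance tends to zero.

**Theorem 4 (Long memory without a rate).** *In model (5), under Assumptions 2–4, the rule is consistent whenever $S(X)\to\infty$ in probability. This is the case if*
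$$\hat{\mathbf n}\,v(X-U_{\mathbf 0}-M_{\mathbf 0})\longrightarrow\infty\quad\text{in probability}.\tag{6}$$
*For Wiener measure on $L^2[0,1]$, condition (6) holds if $b^2\log\hat{\mathbf n}\to\infty$.*

Condition (6) involves only one-site distributions, so the radius need not be adapted to the strength of the dependence. For instance, let the $Z_{\mathbf i}$ be independent Brownian motions, and let $U$ be centred Gaussian with
$$\mathbb E\,U_{\mathbf i}(s)U_{\mathbf j}(t)=r(\mathbf i-\mathbf j)\min(s,t).$$
Then $b=(\log\hat{\mathbf n})^{-1/3}$ works for every covariance function $r$ tending to zero and every signal field allowed by Assumptions 3 and 4. We do not claim strong consistency in model (5).

**Proposition 1.** *Let $N=1$ and $M=0$, and let the $Z_i$ be independent. Suppose that (6) holds when the coordinates of $U_0$ are independent symmetric signs. There is a background with this marginal law, satisfying Assumption 2 and its part of Assumption 4, with the following properties.*

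*(a) The largest proportion of the curves in $B_{X,b}$ contributed by one residue class of sites modulo 3 tends to 1 in probability.*

*(b) For some ergodic label field independent of $(U,Z)$, $L^*=1/3$ and $\mathbb EL_n\to4/9$.*

The three residue classes have asymptotically equal expected counts. Part (a) therefore shows that the law of large numbers for window counts fails, although Theorem 4 applies to this background with, say, independent labels. Part (b) shows that Assumption 4 on $(M,Y)$ cannot be replaced by ergodicity.

## 4 Proofs

**Lemma 1.** *Let $T$ count the sites $\mathbf i$ of a finite set at which $W_{\mathbf i}\in A_{\mathbf i}$, where the $A_{\mathbf i}$ are measurable sets. For $q\ge2$, $\epsilon>0$ and $\Lambda\ge\max(1,\mathbb ET)$,*
$$\mathbb P(|T-\mathbb ET|>\epsilon\Lambda)\le C_q\,\epsilon^{-q}\Lambda^{-q/2},$$
*where $C_q$ depends only on $q$ and the law of $W$.*

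*Proof.* We first recall the argument of Bradley (1993). Choose an integer $t$ with $\alpha(t)\le1/12$. Let $f,g$ be standardized, finitely valued functions of $W$ on two finite sets at distance at least $t$, with correlation $\rho\ge0$.

Take $l$ translates $(f_j,g_j)$ of this pair and let their spacing tend to infinity. By mixing, they converge in law to independent copies. The sites used by the $f_j$ eventually stay at distance at least $t$ from those used by the $g_j$. So, for independent copies, the indicators of $\{\sum f_j>0\}$ and $\{\sum g_j>0\}$ have covariance at most $\alpha(t)$. Letting $l\to\infty$, the central limit theorem gives $\arcsin(\rho)/(2\pi)\le1/12$, that is, $\rho\le1/2$.

Thus, within a residue class of $\mathbb Z^N$ modulo $t$, any two disjoint finite subfamilies of $W$ have maximal correlation at most $1/2$. For centred variables $V_j$ with this property, Theorem 2.1 of Utev and Peligrad (2003) gives
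$$\mathbb E\Big|\sum V_j\Big|^q\le D_q\Big(\sum\mathbb E|V_j|^q+\Big(\sum\mathbb EV_j^2\Big)^{q/2}\Big).$$
For our centred indicators the right side is at most $2D_q\Lambda^{q/2}$. Add the $t^N$ classes by Minkowski's inequality, and apply Markov's inequality. ∎

Conditionally on $\xi$, Lemma 1 applies to each count $S_y(x)$.

**Proof of Theorems 1 and 2.** By the Dunford–Zygmund ergodic theorem (Krengel, 1985, Chapter 6), averages of a bounded function of $\xi_{\mathbf i}$ over $\mathcal I_{\mathbf n}$ converge almost surely to its mean. Applying this to a countable convergence-determining family gives $\tau_{\mathbf n}\to\tau_*$ weakly, almost surely.

Put $m(x)=\hat{\mathbf n}\mu(B_{x,b})$ and fix $\epsilon\in(0,1)$. Let $m_0\ge1$ be a constant for Theorem 1, and let $m_0=\hat{\mathbf n}^\delta$ for Theorem 2. Define
$$G=\{x:\ m(x)\ge m_0,\ |\bar S_y(x)/m(x)-\eta_y(x)|\le\epsilon\text{ for }y=0,1\},$$
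$$F=\{x\in G:\ |S_y(x)-\bar S_y(x)|>\epsilon\, m(x)\text{ for some }y\}.$$
Assumption 1 and (3) give $\mu(G)\to1$ almost surely. The set $G$ depends only on $\xi$, and $\bar S_y\le2m$ on $G$. Lemma 1 with $\Lambda=2m(x)$ and Fubini's theorem give
$$\mathbb E\mu(F)\le C(q,\epsilon)\,m_0^{-q/2}.$$
On $G\setminus F$ we have $|(S_1-S_0)/m-(2\eta-1)|\le4\epsilon$. By (2),
$$0\le L_{\mathbf n}-L^*\le4\epsilon+\mu(G^c)+\mu(F).$$

For Theorem 1, take expectations, and let $\mathbf n\to\infty$, then $m_0\to\infty$, then $\epsilon\to0$. For Theorem 2, take $q\ge\max(2,4/\delta)$. Since $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$, we get $\sum_{\mathbf n}\mu(F)<\infty$ almost surely. Hence $\mu(F)\to0$ almost surely, and we let $\epsilon\to0$. ∎

We now use standard facts on Gaussian measures (Bogachev, 1998). The measure $\gamma$ is log-concave. For $h\in H$, let $\hat h$ be the associated measurable linear functional, and put $\ell_h=\exp(\hat h-|h|^2/2)$. The Cameron–Martin formula gives
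$$v(x-h)=\int_{B_{x,b}}\ell_h\,d\gamma.\tag{7}$$
Also $\|\ell_h-\ell_{h'}\|_1\le|h-h'|$, where function norms refer to $\gamma$. The set $H_0$ of those $h$ for which $\hat h\in\mathcal E^*$ is dense in $H$.

Put $R_h(x)=v(x-h)/v(x)$. For $h\in H_0$, formula (7) gives $R_h\to\ell_h$ as $b\to0$, as noted by Dereich and Lifshits (2005). We need a version that is locally uniform on all of $H$.

**Lemma 2.** *For $h\in H$ and $h_0\in H_0$,*
$$\int R_h\,d\gamma\le1,\qquad \|R_h-\ell_h\|_1\le2b\|\hat h_0\|_{\mathcal E^*}+5|h-h_0|.$$

*Proof.* First let $\mathcal E$ be finite-dimensional, in coordinates where $\gamma$ has the standard normal density $\phi$. The function $v$ is even and log-concave. The function
$$v(x)/\phi(x)=\int_{B_{0,b}}e^{-x\cdot u-|u|^2/2}\,du$$
is even and log-convex. Hence $v(x-h)\phi(x)/v(x)$ is log-concave in $(x,h)$, and its integral $I(h)$ over $x$ is even in $h$. The Prékopa–Leindler inequality gives $I(h)=\sqrt{I(h)I(-h)}\le I(0)=1$.

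In general, expand $Z_{\mathbf 0}$ in an orthonormal basis of $H$. The partial sums $Z^J$ converge to it almost surely in $\mathcal E$. Let $v_J(x)=\mathbb P(Z^J\in B_{x,b})$. Spheres of positive radius are $\gamma$-null, because $t\mapsto\gamma(B_{x,t})$ is positive and log-concave on $(0,\infty)$, hence continuous. So $v_J(x^J)\to v(x)$ whenever $x^J\to x$. With $h^J$ the projection of $h$, Fatou's lemma applied to $v_J(Z^J-h^J)/v_J(Z^J)$ proves the first inequality.

Let $u\in H$. By (7) and Cauchy–Schwarz, $R_uR_{-u}\ge e^{-|u|^2}$. Since $R_{-u}(x)=R_u(-x)$,
$$\int\sqrt{R_u}\,d\gamma=\int\tfrac12\big(\sqrt{R_u}+\sqrt{R_{-u}}\big)\,d\gamma\ge e^{-|u|^2/4}.$$
With the first inequality, this gives $\|\sqrt{R_u}-1\|_2^2\le|u|^2/2$. Therefore $\|R_u-1\|_1\le\sqrt2|u|$, and $\|R_u-\ell_u\|_1\le\frac52|u|$.

Now take $u=h-h_0$ and $\beta=b\|\hat h_0\|_{\mathcal E^*}$. By (7), $v(z+h_0)\le e^\beta\ell_{-h_0}(z)v(z)$. Consequently
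$$R_h(z+h_0)\,\ell_{-h_0}(z)\ge e^{-\beta}R_u(z),\qquad \ell_h(z+h_0)\,\ell_{-h_0}(z)=\ell_u(z).$$
The substitution $x=z+h_0$ yields
$$\int(\ell_h-R_h)_+\,d\gamma\le\int(\ell_u-e^{-\beta}R_u)_+\,d\gamma\le\tfrac52|u|+\beta.$$
Since $\int R_h\,d\gamma\le\int\ell_h\,d\gamma$, the norm $\|R_h-\ell_h\|_1$ is at most twice this. ∎

**Proof of Theorem 3.** Take $\mathcal S=H\times\{0,1\}$. The measure $\mathbb P(X\in\cdot\,,Y=y)$ has $\gamma$-density $p_y=\mathbb E[\mathbb 1\{Y_{\mathbf 0}=y\}\ell_{M_{\mathbf 0}}]$. The sum $p=p_0+p_1$ is positive almost everywhere, so $\mu$ and $\gamma$ are equivalent and $\eta_y=p_y/p$.

Let $\tau_l\to\tau_*$ weakly and $b_l\to0$. By Skorokhod's theorem, choose $(h_l,y_l)\sim\tau_l$ converging almost surely to $(h_*,y_*)\sim\tau_*$. At radius $b_l$,
$$\Big\|\frac{Q_{\tau_l}(B_{\cdot,b_l}\times\{y\})}{v}-p_y\Big\|_1\le\mathbb E\big\|\mathbb 1\{y_l=y\}R_{h_l}-\mathbb 1\{y_*=y\}\ell_{h_*}\big\|_1.$$
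By Lemma 2 and the density of $H_0$, the norm on the right is at most 2 and tends to zero almost surely. Its expectation therefore tends to zero.

The case $\tau_l=\tau_*$ gives $\mu(B_{\cdot,b})/v\to p$ in $L^1(\gamma)$. Dividing the two limits proves Assumption 1, and the second limit shows that (3) and (4) are equivalent. Theorems 1 and 2 now apply.

For the converse, take $M=0$, $Y=1$ and independent noise. Then $L^*=0$ and $\mathbb EL_{\mathbf n}=\mathbb E(1-v(Z_{\mathbf 0}))^{\hat{\mathbf n}}$. This tends to zero only if (4) holds with $\delta=0$. ∎

The rest of the paper concerns the Hilbert setting. Given the background, the window favours the sites where $v(X-U_{\mathbf i})$ is large, and these may be very atypical. The next lemma shows that a small signal has little effect on this selection, whatever the spatial dependence. Its proof removes one coordinate from the weights, in the spirit of the cavity method (Talagrand, 2011).

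**Lemma 3.** *Let $(a_{\mathbf i})$ be a finite family of random elements of $\mathcal E$. Suppose that the coordinate vectors $(a_{\mathbf i,k})_{\mathbf i}$, $k\ge1$, are independent, that each is symmetric in law, and that $\mathbb E\exp(\kappa a_{\mathbf i,k}^2)\le A$ for all $\mathbf i,k$. Write*
$$\langle F\rangle=\sum_{\mathbf i}v(a_{\mathbf i})F(a_{\mathbf i})\Big/\sum_{\mathbf i}v(a_{\mathbf i}).$$
*There are $c,C>0$, depending only on $\kappa$ and $A$, such that*
$$\mathbb E\langle|R_h-1|\rangle\le C|h|\qquad\text{for }|h|\le c.$$

*Proof.* *Step 1: deterministic bounds.* Put $D_k(a)=v(a)^{-1}\int_{B_{a,b}}z_k\,\gamma(dz)$. This sequence is square-summable by Bessel's inequality. Let $s(a)=\sum_kD_k(a)h_k$. By (7), the concave function $t\mapsto\log v(a-th)$ has derivative $s(a)$ at zero. Its tangent line gives an upper bound for $R_h$, and Jensen's inequality in (7) gives a lower bound:
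$$e^{s-|h|^2/2}\le R_h\le e^{s}.\tag{8}$$

Let $a^{(k)}$ be $a$ with its $k$-th coordinate set to zero, and let $u(t)=-\log v(a^{(k)}+te_k)$. A sign change of a coordinate preserves both the norm and $\gamma$, so $u$ is even. It is also convex, and (7) shows that $u(t)-t^2/2$ is smooth and concave. Hence $0\le u(t)-u(0)\le t^2/2$ and $|u'(t)|\le|t|$. Since $u'(a_k)=D_k(a)$,
$$e^{-a_k^2/2}\le\frac{v(a)}{v(a^{(k)})}\le1,\qquad |D_k(a)|\le|a_k|.\tag{9}$$

*Step 2: one coordinate.* Fix $k$. Let $\omega^0_{\mathbf i}$ be proportional to $v(a_{\mathbf i}^{(k)})$, with sum 1. These weights are independent of the $k$-th coordinate vector. So
$$\Theta=\sum_{\mathbf i}\omega^0_{\mathbf i}\exp(\kappa a_{\mathbf i,k}^2)$$
satisfies $\mathbb E\Theta\le A$. By (9) and two applications of Jensen's inequality,
$$\sum_{\mathbf i}\omega^0_{\mathbf i}\frac{v(a_{\mathbf i})}{v(a^{(k)}_{\mathbf i})}\ge\exp\Big(-\frac12\sum_{\mathbf i}\omega^0_{\mathbf i}a_{\mathbf i,k}^2\Big)\ge\Theta^{-1/(2\kappa)}.$$
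The upper bound in (9) then gives $\langle e^{\kappa a_k^2}\rangle\le\Theta^{1+1/(2\kappa)}$. Put $\beta=\kappa/(1+1/(2\kappa))$. Jensen's inequality gives $\langle e^{\beta a_k^2}\rangle\le\Theta$, so
$$\mathbb E\langle e^{\beta a_k^2}\rangle\le A\qquad\text{for every }k.\tag{10}$$

*Step 3: all coordinates.* Assume $h\neq0$. Multiply coordinate $k$ of every $a_{\mathbf i}$ by $\sigma_k$, where the $\sigma_k$ are independent symmetric signs. This preserves the law of the family and leaves the weights unchanged. It replaces $D_k$ by $\sigma_kD_k$. Averaging over the signs gives $\mathbb E\langle e^{ts}\rangle\ge1$ for every real $t$. If $\theta=t^2|h|^2/(2\beta)\le1$, it also gives
$$\mathbb E\langle e^{ts}\rangle\le\mathbb E\Big\langle\exp\Big(\frac{t^2}2\sum_kh_k^2a_k^2\Big)\Big\rangle\le\sum_k\frac{h_k^2}{|h|^2}\,\mathbb E\langle e^{\theta\beta a_k^2}\rangle\le A^\theta.$$
Here we used $\cosh x\le e^{x^2/2}$ with (9), then convexity of the exponential, then (10).

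For $2|h|^2\le\beta$ it follows that $\mathbb E\langle e^s\rangle\le A$ and
$$\mathbb E\langle(e^s-1)^2\rangle\le A^{2|h|^2/\beta}-1\le2A|h|^2/\beta.$$
By (8), $|R_h-1|\le|e^s-1|+e^s|h|^2/2$, and the lemma follows. ∎

We also need a factorization. Split $a=a'+a''$, where $a'$ carries the coordinates in a finite set $J$, and put $c_J=\max_{k\in J}\lambda_k^{-1/2}$. On $B_{a'',b}$ we have $|\sum_{k\in J}a_kz_k|\le b\,c_J|a'|$. So (7) gives
$$\Big|\log\frac{v(a)}{v(a'')}+\frac{|a'|^2}2\Big|\le b\,c_J|a'|.\tag{11}$$

**Proof of Theorem 4.** *Step 1: reduction.* Take $\xi=(M,Y,U)$, so that
$$\bar S_y(x)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbb 1\{Y_{\mathbf i}=y\}\,v(x-U_{\mathbf i}-M_{\mathbf i}).$$
At the test point, $\mathbb P(S>t^2,\ \bar S\le t)\le1/t$. Thus $S(X)\to\infty$ in probability implies the same for $\bar S(X)$. Lemma 1 gives the converse, and it then gives $(S_y-\bar S_y)/\bar S\to0$ in probability. By (2), it suffices to prove that $\bar S_1/\bar S\to\eta$ in probability at the test point.

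Let $\nu$ be the law of $U_{\mathbf 0}+Z_{\mathbf 0}$. Shifts by elements of $H$ preserve $\gamma$-null sets, so $\mu$ and $\nu$ are equivalent. Convergence in probability is therefore unchanged if the test point is replaced by a random $x\sim\nu$, independent of the fields. Let $p_y$ be the $\nu$-density of $\mathbb P(X\in\cdot\,,Y=y)$. Then $p_0+p_1>0$ and $\eta=p_1/(p_0+p_1)$ almost everywhere.

*Step 2: splitting the coordinates.* Use primes as in (11), with $J=\{1,\dots,K\}$. Let $\phi$ be the standard normal density on $\mathbb R^K$, and put
$$f(x')=\mathbb E\,\phi(x'-U'_{\mathbf 0}),\qquad f_y(x')=\mathbb E\big[\mathbb 1\{Y_{\mathbf 0}=y\}\,\phi(x'-U'_{\mathbf 0}-M'_{\mathbf 0})\big].$$
The vector $x'$ has density $f$ and is independent of $x''$. Moreover $f_y/f=\mathbb E_\nu[p_y\mid x']$, so by martingale convergence
$$f_y/f\to p_y\quad\text{in }L^1(\nu)\text{ as }K\to\infty.\tag{12}$$

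Define
$$a_{\mathbf i}=x''-U''_{\mathbf i},\qquad w=\sum_{\mathbf i}v(a_{\mathbf i}),\qquad\omega_{\mathbf i}=v(a_{\mathbf i})/w,$$
$$r_{\mathbf i}=R_{M''_{\mathbf i}}(a_{\mathbf i}),\qquad t_{\mathbf i}=x'-U'_{\mathbf i}-M'_{\mathbf i}.$$
By Assumption 2, the family $(a_{\mathbf i})$ satisfies the hypotheses of Lemma 3, with constants independent of $K$ and $\mathbf n$. Each $M''_{\mathbf i}$ is independent of this family, and all have the same law. Integrating Lemma 3 against that law gives, for $K$ so large that $\epsilon_K\le c$,
$$\mathbb E\sum_{\mathbf i}\omega_{\mathbf i}|r_{\mathbf i}-1|\le C\epsilon_K.\tag{13}$$

Fix such a $K$, and set
$$T_y=\frac{\bar S_y(x)}{(2\pi)^{K/2}\,w\,f(x')},\qquad\widetilde T_y=\frac1{f(x')}\sum_{\mathbf i}\omega_{\mathbf i}\mathbb 1\{Y_{\mathbf i}=y\}\phi(t_{\mathbf i}).$$
With $\Delta(t)=\phi(t)(e^{bc_J|t|}-1)$, formula (11) gives
$$|T_y-\widetilde T_y|\le\frac1{f(x')}\sum_{\mathbf i}\omega_{\mathbf i}\big(|r_{\mathbf i}-1|\,\phi(t_{\mathbf i})+r_{\mathbf i}\,\Delta(t_{\mathbf i})\big).$$
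Neither $\omega_{\mathbf i}$ nor $r_{\mathbf i}$ depends on $x'$. Integrate first over $x'$, which cancels the factor $1/f$. By (13),
$$\mathbb E|T_y-\widetilde T_y|\le C\epsilon_K+(1+C\epsilon_K)\int_{\mathbb R^K}\Delta=C\epsilon_K+o(1).\tag{14}$$

*Step 3: the weights spread out.* Since $\mathbb E(\widetilde T_0+\widetilde T_1)=1$, (14) shows that $T_0+T_1$ is bounded in probability. Since $f\le(2\pi)^{-K/2}$, we have $\bar S\le w(T_0+T_1)$. Thus $w\to\infty$ in probability, and $\max_{\mathbf i}\omega_{\mathbf i}\le1/w\to0$ in probability.

We now use the argument of Blum and Hanson (1960). The field $\zeta=(M,Y,U')$ is independent of $x$ and of the weights. Its components are independent and satisfy Assumption 4. Hence the covariances of any bounded function of $\zeta_{\mathbf i}$ tend to zero: this is immediate between product functions, and these span a dense subspace of $L^2$.

For fixed $x'$, let $\Gamma$ be the covariance function of $\mathbb 1\{Y_{\mathbf i}=y\}\phi(t_{\mathbf i})$. Given the weights, $f(x')\widetilde T_y$ has mean $f_y(x')$. For every $\varrho>0$, its variance is at most
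$$\max_{\mathbf i}\omega_{\mathbf i}\sum_{\|\mathbf j\|\le\varrho}|\Gamma(\mathbf j)|+\sup_{\|\mathbf j\|>\varrho}|\Gamma(\mathbf j)|.$$
Let $\mathbf n\to\infty$ and then $\varrho\to\infty$. After integrating over $x'$, we obtain $\widetilde T_y\to f_y(x')/f(x')$ in probability.

Together with (12) and (14), this proves
$$\lim_{K\to\infty}\limsup_{\mathbf n\to\infty}\mathbb P\big(|T_y-p_y(x)|>\epsilon\big)=0\qquad\text{for every }\epsilon>0.$$
The ratio $T_1/(T_0+T_1)=\bar S_1/\bar S$ does not depend on $K$, and $p_0+p_1>0$. So this ratio tends to $\eta(x)$ in probability, and consistency follows.

*Step 4: the sufficient conditions.* Suppose that (6) holds. Let $\Pi$ be the proportion of sites with $\hat{\mathbf n}\,v(X-U_{\mathbf i}-M_{\mathbf i})<t$. For fixed $t$, stationarity gives $\mathbb E\Pi\to0$. Since $\bar S(X)\ge t(1-\Pi)$, both $\bar S(X)$ and $S(X)$ tend to infinity in probability.

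For Wiener measure on $L^2[0,1]$, $\lambda_k=O(k^{-2})$ and $-\log\gamma(B_{0,b/2})=O(b^{-2})$. Suppose $b^2\log\hat{\mathbf n}\to\infty$, and let $K=\lceil b^{-1}\sqrt{\log\hat{\mathbf n}}\,\rceil$. Then $Kb^2\to\infty$ and $K=o(\log\hat{\mathbf n})$.

The vector $a=X-U_{\mathbf 0}-M_{\mathbf 0}$ is the sum of a random element of $H$ and a vector whose coordinates have bounded second moments. Truncating the latter after $K$ coordinates gives $h\in H$ with
$$|h|^2=O_{\mathbb P}(K),\qquad \|a-h\|^2=O_{\mathbb P}(1/K)=o_{\mathbb P}(b^2).$$
With probability tending to one,
$$v(a)\ge\gamma(B_{h,b/2})\ge e^{-|h|^2/2}\gamma(B_{0,b/2}),$$
where the last step uses (7), symmetry and Jensen's inequality. Hence $-\log v(a)=o_{\mathbb P}(\log\hat{\mathbf n})$, which proves (6). ∎

**Proof of Proposition 1.** Choose integers $K_n\uparrow\infty$ so slowly that, with $J_n=\{K_n+1,\dots,2K_n\}$,
$$b\,c_{J_n}\sqrt{K_n}\to0.$$
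Choose $\theta_k\in(0,1/2]$ with $n\theta_k\le2^{-k}$ whenever $k>K_n$. This is possible because each $k$ is constrained by finitely many $n$.

For each $k$ and each residue $c\in\{1,2,3\}$, let $(U_{c+3j,k})_{j\in\mathbb Z}$ be a stationary Markov chain on $\{-1,1\}$ that changes sign with probability $\theta_k$ at each step. Take all these chains independent. The field $U$ is stationary and satisfies the required assumptions.

Let $\bar S^{c}=\sum_{i\le n,\ i\equiv c}v(X-U_i)$. With probability at least $1-2^{-K_n}$, no chain with $k\in J_n$ changes sign within $\{1,\dots,n\}$. Apply (11) with $J=J_n$, where $|a'|^2=O_{\mathbb P}(K_n)$. For distinct residues $c,c'$ we get
$$\log\frac{\bar S^c}{\bar S^{c'}}=V_n+\sum_{k\in J_n}X_k\,(U_{c,k}-U_{c',k})+o_{\mathbb P}(1).$$
Here $X_k$ is the $k$-th coordinate of the test point, and $V_n$ depends only on coordinates outside $J_n$.

The sum is independent of $V_n$. It has $K_n$ independent, identically distributed terms of positive finite variance. By the central limit theorem, its probability of falling in an interval of fixed length tends to zero, uniformly in the position of the interval. Thus $|\log(\bar S^c/\bar S^{c'})|\to\infty$ in probability, and $\max_c\bar S^c/\bar S\to1$ in probability. By (6), $\bar S\to\infty$, so Lemma 1 transfers this to the observed counts. This proves (a).

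For (b), let $O$ be uniform on $\{0,1,2\}$ and independent of $(U,Z,X)$. Put $Y_i=\mathbb 1\{i+O\not\equiv0\pmod 3\}$. This field is stationary and ergodic, with $\eta=2/3$ and $L^*=1/3$. By (a), with probability tending to one, $g_n(X)$ is the label of the dominant residue class. That class is independent of $O$, so $\mathbb P(g_n(X)=0)\to1/3$. Therefore
$$\mathbb EL_n\to\frac13\cdot\frac23+\frac23\cdot\frac13=\frac49.\qquad∎$$

## Bibliographie

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Ann. Inst. Statist. Math.*, 58, 619–633.

[2] Baíllo, A., Cuevas, A. and Cuesta-Albertos, J. A. (2011). Supervised classification for a family of Gaussian functional models. *Scand. J. Statist.*, 38, 480–498.

[3] Blum, J. R. and Hanson, D. L. (1960). On the mean ergodic theorem for subsequences. *Bull. Amer. Math. Soc.*, 66, 308–311.

[4] Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

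[5] Bouka, S. (2026). Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921.

[6] Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.*, 21, 1921–1926.

[7] Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 33, 1397–1421.

[8] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[9] Krebs, J. T. N. (2017). A note on exponential inequalities in Hilbert spaces for spatial processes with applications to the functional kernel regression model. arXiv:1708.08505.

[10] Krengel, U. (1985). *Ergodic Theorems*. De Gruyter, Berlin.

[11] Laïb, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. *J. Multivariate Anal.*, 101, 2266–2281.

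[12] Massiani, P.-F., Trimpe, S. and Solowjow, F. (2024). On the consistency of kernel methods with dependent observations. arXiv:2406.06101.

[13] Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27, 262–273.

[14] Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.*, 23.

[15] Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume I. Springer, Berlin.

[16] Utev, S. and Peligrad, M. (2003). Maximal inequalities and an invariance principle for a class of weakly dependent random variables. *J. Theoret. Probab.*, 16, 101–115.

[17] Younso, A. (2017). On nonparametric classification for weakly dependent functional processes. *ESAIM: Probab. Statist.*, 21, 452–466.

[18] Younso, A. (2018). On the consistency of kernel classification rule for functional random field. *J. Soc. Fr. Stat.*, 159, No. 1, 68–87.

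[19] Younso, A. Kernel classification rule for functional random fields. Short note, Damascus University.
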